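\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Constant factor approximation of planar earth mover distance\\
needs superpolylogarithmic interactive communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The earth mover distance (EMD) between two multisets of equal size is the cost
of a cheapest perfect matching between them. Over the planar grid of side $n$,
two players who hold one multiset each can estimate it within a factor
$O(\log n)$ using polylogarithmically many bits, or within $O(1/\epsilon)$ using
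$\tilde O(n^\epsilon)$ bits. Li obtained the second tradeoff for every doubling
metric, through an encoding scheme whose queries take sublinear time.

We prove that a constant ratio and polylogarithmic communication cannot be had
together, already in the plane. For every fixed $D$, a randomized protocol with
any number of rounds needs $(\log n)^{\Omega(\log^* n)}$ bits to approximate EMD
within a factor $D$.

The same bound follows for the number of bits read by a query in any encoding
scheme, however long the encodings are. It also follows for the product of
passes and space in a streaming algorithm.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be multisets of equal size in a metric space $(X,d)$. Their
\emph{earth mover distance} is
$$\EMD(A,B)=\min_{\pi}\sum_{p\in A}d(p,\pi(p)),$$
the minimum being over bijections $\pi:A\to B$. It is a standard way to compare
images and other collections of features \cite{RTG00}. In such uses each object
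is processed once and compared many times, so one wants a comparison to touch
very little data.

Two tradeoffs are known for the planar grid of side $n$. The embeddings into
$\ell_1$ of Charikar \cite{Cha02} and of Indyk and Thaper \cite{IT03} give ratio
$O(\log n)$ with sketches of polylogarithmic size. Building on a decomposition
of Indyk \cite{Ind07}, Andoni, Do Ba, Indyk and Woodruff \cite{ABIW09} obtained
ratio $O(1/\epsilon)$ with sketches of size $\tilde O(n^\epsilon)$.

Li \cite{Li10} considered metrics $X$ of doubling dimension $\alpha$, and relaxed
sketches to \emph{encodings}. An encoding may be long, but a query adaptively
reads only a small part of it. He achieved ratio $O(\alpha/\epsilon)$ with query
time $\tilde O(|X|^\epsilon)$, and deduced an interactive two-party protocol of
the same cost. He also took this protocol as a sign that general communication
complexity would not yield good lower bounds for the problem.

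The known lower bounds are far smaller than these upper bounds. Naor and
Schechtman \cite{NS07} showed that embedding planar EMD into $\ell_1$ needs
distortion $\Omega(\sqrt{\log n})$, and Gartland and Ostrovskii \cite{GO26}
raised this to the optimal $\Omega(\log n)$. Andoni, Krauthgamer and Razenshteyn
\cite{AKR15} turned protocols for norms into embeddings. They concluded that the
ratio and the communication for planar EMD cannot both be constant, which
addressed a question of Indyk \cite[Question 7]{McG06}. The distortion of their
embedding is proportional to the ratio times the communication, so that method
cannot prove a bound above $\log n$. Over the cube $\{0,1\}^d$, Andoni, Indyk and
Krauthgamer \cite{AIK08} proved a bound of $\Omega(d/D)$ for ratio $D$, again
logarithmic in the size of the metric. See \cite{PSW26} for a recent account.

In this paper we ask whether the $n^\epsilon$ in these protocols can be lowered
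to $\mathrm{polylog}(n)$ while the ratio stays constant. The answer is no.

\subsection{Our contribution}

Let $X_n=\{0,\dots,n\}^2$ with the $\ell_1$ metric. Its doubling dimension is
bounded by an absolute constant. The inputs are multisets $A,B$ in $X_n$ with
$|A|=|B|\le 2n^2$. An algorithm \emph{$D$-approximates} EMD if, for every input,
its output lies in $[\EMD(A,B),\,D\cdot\EMD(A,B)]$ with probability at least
$2/3$.

\begin{theorem}[Communication protocols]\label{thm:cc}
There is an absolute constant $\kappa>0$ such that the following holds whenever
$D\ge1$ and $\log^*n-\log^*D\ge1/\kappa$. If Alice holds $A$ and Bob holds $B$,
then every public-coin protocol that $D$-approximates EMD over $X_n$, with any
number of rounds, exchanges at least
$$\mathrm{LB}(n,D)=(\log n)^{\kappa(\log^*n-\log^*D)}$$
bits in the worst case.
\end{theorem}

For fixed $D$ this exceeds every power of $\log n$. To our knowledge, it is the
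first superlogarithmic lower bound for interactive protocols that approximate
planar EMD within an arbitrary constant. The theorem also covers slowly growing
ratios: for every $a$ there is an $i$ such that $(\log n)^a$ bits do not suffice
for ratio $\log^{(i)}n$, the $i$-times iterated logarithm.

An \emph{encoding scheme} consists of a random data structure that does not
depend on the input, a procedure that encodes one multiset using this structure,
and a query algorithm with access to the structure and to two encodings.

\begin{theorem}[Encoding schemes]\label{thm:enc}
Let $n,D$ be as in Theorem \ref{thm:cc}. In every encoding scheme that
$D$-approximates EMD over $X_n$, the query algorithm reads
$\Omega(\mathrm{LB}(n,D))$ bits of the encodings in the worst case. This holds
for any preprocessing time and any length of the encodings, linear or not.
\end{theorem}

\begin{theorem}[Multi-pass streaming]\label{thm:stream}
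Let $n,D$ be as in Theorem \ref{thm:cc}. If a streaming algorithm
$D$-approximates EMD over $X_n$ with $p$ passes and $s$ bits of memory, then
$ps=\Omega(\mathrm{LB}(n,D))$. This holds even if points are only inserted.
\end{theorem}

Thus neither the query time nor the communication in \cite{Li10} can be made
polylogarithmic at a constant ratio. The bounds are asymptotic, and we do not
claim that they are tight.

\subsection{Preliminaries}

For a signed measure $\sigma$ of total mass zero, $\|\sigma\|_{\EMD}$ is the least
cost of moving its positive part onto its negative part. It equals the maximum of
$\int\phi\,d\sigma$ over $1$-Lipschitz $\phi$, and $\EMD(A,B)=\|A-B\|_{\EMD}$.

Expectations and $L_p$ norms on a finite set refer to the uniform measure unless
another is named. For a measure $G$ on pairs $(x,x')$ we write
$G(a,b)=\int a(x)b(x')\,dG$. We identify $G$ with its density relative to the
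uniform measure on pairs. A \emph{coupling} is a distribution on pairs whose two
marginals are uniform. For a coupling we put $Ga(x')=\E_G[a(x)\mid x']$ and
$Gb(x)=\E_G[b(x')\mid x]$.

We use the following form of the corruption bound (see \cite{Raz92}).

\begin{definition}[hard pair]
Two distributions $\mu_0,\mu_1$ on pairs are \emph{$(c,\delta)$-hard} if
$$\mu_1(a,b)\le e^{\delta}\mu_0(a,b)+e^{-c}$$
for all functions $a,b$ with values in $[0,1]$.
\end{definition}

Hardness is preserved when each player privately randomizes his or her input. It
is also preserved when hard pairs are mixed with common weights.

Throughout, $K$ exceeds a large absolute constant, $t\ge2^K$ is an integer, and
$$\gamma=K^{-2},\qquad q=t^{1/3}.$$
We choose $K$ and $t$ in Section \ref{sec:main}. We write $C_\gamma$ for a
quantity bounded by $\gamma^{-O(1)}$. All $O(\cdot)$ constants are absolute, so
any factor $K^{O(\log K)}$, and in particular $C_\gamma$, is at most $t^{1/100}$.

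\section{Overview of the proof}

We start from a trivial one-bit problem and transform it $r$ times. Each round
multiplies the communication lower bound by $t^{1/4}$. The resulting instances
use only $O_{r,D}(t)$ scales of the plane, so they fit in a grid with
$\log n\le t^2$.

We work with functions on the leaves of a tree, which we view as horizontal flows
in the plane. Variation at some levels of the tree can be rerouted for free,
while variation at the other levels cannot. A \emph{cascade} stacks $k$ such
flows. At each stage, the current flow decides which subtrees stay
\emph{active}. The output records only this pattern of activity, yet its cost is
comparable to the total cost of the $k$ flows. This is because one unit of mass
is reused at all $k$ stages, so the overhead is paid once. Section
\ref{sec:trees} contains this geometry.

A round consists of two cascades. In the first, activity is recorded by a
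\emph{block} of bits. The block comes from a branching random walk that moves at
the costly levels if the node is active, and at the free levels otherwise. The
two walks have covariances within $1/t$ of each other. The second cascade splits
every bit of every block between the players, so that each player's share is
uniformly random.

Section \ref{sec:hide} shows that a protocol of length $c$ learns only about
$c/t^{1/3}$ bits about the activities, even when $c$ is much larger than $t$.
This makes the rounds multiply. The activities in one part of the tree depend on
Alice's input to the previous problem, and those in another part depend on Bob's.
We reveal Bob's share of the first part and Alice's share of the second. A
rectangle for the new problem then becomes a rectangle for the previous one, with
about $t^{1/3}$ times less information. Section \ref{sec:main} assembles the
rounds. The number of stages grows exponentially from one cascade to the next,
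which is where $\log^*n$ comes from.

Several ingredients are adapted from earlier work. Our tree norm generalizes the
Haar description of transportation cost on diamond graphs in \cite{DKO18}. The
cascade is a Riesz product, in the spirit of Ornstein's $L_1$ non-inequality
\cite{Orn62}, and its second version uses the rotor rule of \cite{PDDK96}.
Combining a second-derivative bound with small Gaussian covariances is the method
of Raz and Tal \cite{RT19}, brought to communication by Girish, Raz and Tal
\cite{GRT21}. Lemma \ref{lem:rate} is a data processing inequality in the spirit
of \cite{BGMNW16}. Lemmas \ref{lem:many} and \ref{lem:exchange} use the one-sided
conditioning familiar from direct sum theorems \cite{BBCR10}.

\section{Layered trees}\label{sec:trees}

\begin{definition}[layered tree]
A \emph{layered tree} of depth $L$ has leaves $[m_1]\times\dots\times[m_L]$, and
each level $\ell\in[L]$ is marked \emph{series} or \emph{parallel}. A
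\emph{field} is a real function on the leaves.
\end{definition}

Let $E_\ell f$ be the conditional expectation of $f$ given the first $\ell$
digits, and let $\Delta_\ell f=E_\ell f-E_{\ell-1}f$. Call $f$ a \emph{series
field} if it has mean zero and $\Delta_\ell f=0$ at all parallel levels. Call it
\emph{null} if $\Delta_\ell f=0$ at all series levels. These two subspaces are
orthogonal complements, and both are invariant under automorphisms of the rooted
tree. The \emph{cost} of $f$ is the seminorm
$$N(f)=\max\{\E[fg]: g\text{ a series field},\ |g|\le1\}
=\min\{\|f-\zeta\|_1:\zeta\text{ null}\}.$$
The two expressions agree by linear programming duality. If $\E f=0$, we can
subtract from the minimizer its mean and obtain
\begin{equation}\label{eq:null}
\text{a null field $\zeta$ with $\E\zeta=0$ and $\|f-\zeta\|_1\le2N(f)$.}
\end{equation}

\subsection{Embedding fields into the grid}

Fix a positive integer $M$. Put $n_0=h_0=\prod_\ell(Mm_\ell)$ and
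$h_\ell=h_{\ell-1}/(Mm_\ell)$, so that $h_L=1$. An \emph{$\ell$-cell} is a square
of the grid with spacing $h_\ell$ in $[0,n_0)^2$. Give the point $p=(p_1,p_2)$ the
$\ell$-th digit $\lfloor p_1/h_\ell\rfloor\bmod m_\ell$ if level $\ell$ is series,
and $\lfloor p_2/h_\ell\rfloor\bmod m_\ell$ if it is parallel.

On an $(\ell-1)$-cell the first $\ell-1$ digits are constant. The $\ell$-th digit
is equidistributed there, with period $h_{\ell-1}/M$. So a field $f$ becomes a
function on $[0,n_0)^2$ that is constant on unit squares, and expectations are
preserved. Define
$$\sigma_f=\sum_{p\in\{0,\dots,n_0-1\}^2}f(p)\,(\delta_{p+e_1}-\delta_p).$$

\begin{lemma}\label{lem:plane}
If $\E f=0$ and $|f|\le1$, then
$$N(f)-\frac{12L}{\sqrt M}\le\frac{\|\sigma_f\|_{\EMD}}{n_0^2}
\le\min\Big\{1,\ 2N(f)+\frac{12L}{M}\Big\}.$$
\end{lemma}

\begin{proof}
Every field $u$ satisfies $\|\sigma_u\|_{\EMD}\le n_0^2\|u\|_1$. Take $\zeta$ from
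\eqref{eq:null}. It is the sum of $\Delta_\ell\zeta$ over the parallel levels, and
$\|\Delta_\ell\zeta\|_1\le2\|\zeta\|_1\le6$. For such a level, $\Delta_\ell\zeta$
is constant along each row of an $(\ell-1)$-cell. The cell's contribution to
$\sigma_{\Delta_\ell\zeta}$ therefore telescopes to its two vertical sides. On each
side the masses in a period sum to zero, so they cancel within distance
$h_{\ell-1}/M$. Hence
$\|\sigma_{\Delta_\ell\zeta}\|_{\EMD}\le2n_0^2\|\Delta_\ell\zeta\|_1/M$, which gives
the upper bound.

For the lower bound, let $g$ attain the maximum in $N(f)$. For a series level
$\ell$, let $\psi_\ell(p)$ be the horizontal integral of $\Delta_\ell g$ from the
left side of the $(\ell-1)$-cell of $p$ up to $p$. Inside a cell $\psi_\ell$
depends only on $p_1$, and $|\psi_\ell|\le2h_{\ell-1}/M$. Let $Z_i$ be the union of
the boundaries of the $i$-cells, and put
$$\chi_\ell(p)=\min\Big\{1,\ \min_{0\le i<\ell}
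\frac{\sqrt M\,\mathrm{dist}(p,Z_i)}{h_i}\Big\},
\qquad\phi=\sum_{\ell\text{ series}}\chi_\ell\psi_\ell .$$
The function $\chi_\ell$ vanishes on $Z_{\ell-1}$ and is
$(\sqrt M/h_{\ell-1})$-Lipschitz. So $\phi$ is Lipschitz, and almost everywhere
$\nabla\phi$ is within $2L/\sqrt M$ of $\tilde g\,e_1$, where
$$\tilde g=\sum_\ell\chi_\ell\,\Delta_\ell g
=\sum_\ell(\chi_\ell-\chi_{\ell+1})E_\ell g,\qquad\chi_{L+1}=0 .$$
The $\chi_\ell$ decrease with $\ell$, so $|\tilde g|\le1$. Also $\tilde g=g$ where
$\chi_L=1$, which is all but a $4L/\sqrt M$ fraction of the square. The function
$\bar\phi(p)=\int_0^1\phi(p+ue_2)\,du$ is thus $(1+2L/\sqrt M)$-Lipschitz, and
$$\int\bar\phi\,d\sigma_f=\int f\,\partial_1\phi
\ge n_0^2\big(N(f)-10L/\sqrt M\big).$$
The claim follows because $N(f)\le1$.
\end{proof}

\subsection{Cascades}

Let $T$ and $S$ be layered trees. Concatenate their levels in the order
$T,S,T,S,\dots$, with $k$ copies of each. The $j$-th pair is \emph{stage $j$}.
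The roots of the copies of $T$ in stage $j$ are the \emph{$j$-entries}, and the
roots of the copies of $S$ are the \emph{$j$-junctions}. The leaves count as
$(k+1)$-entries.

Let $y_1,\dots,y_k$ be $\pm1$-valued fields on $T$ with mean zero. We declare nodes
\emph{active} from the top down.
\begin{enumerate}
\item The root is active.
\item A $j$-junction is active if the $j$-entry above it is active and $y_j$ equals
$1$ at the corresponding leaf of $T$.
\item Each active junction $v$ is given an arbitrary $\pm1$-valued series field
$s_v$ on $S$. An entry directly below $v$ is active if $s_v$ equals $1$ there.
Entries below an inactive junction are inactive.
\end{enumerate}
For a leaf with entries $u_1,u_2,\dots$ and junctions $v_1,\dots,v_k$ on its path,
define
\begin{equation}\label{eq:cascade}
\Psi=\sum_{j=1}^k2\cdot4^{j-1}\,\one[v_j\text{ active}]\,s_{v_j}.
\end{equation}

\begin{lemma}\label{lem:cascade}
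$\frac12\sum_jN(y_j)-1\le N(\Psi)\le2\sum_jN(y_j)+1$.
\end{lemma}

\begin{proof}
Put $s_v=0$ at inactive junctions, and let
$\rho_j=4^j\one[u_{j+1}\text{ active}]$. Then
$\rho_j=\rho_{j-1}(1+y_j)(1+s_{v_j})$, so $\E\rho_j=1$. Telescoping gives
$$\rho_k-1=Y+\Psi,\qquad Y=\sum_j\rho_{j-1}y_j .$$
Constants are null and $\|\rho_k\|_1=1$, so $|N(\Psi)-N(Y)|\le1$.

Take $\zeta_j$ for $y_j$ from \eqref{eq:null}. The field
$\sum_j\rho_{j-1}\zeta_j$ is null, and therefore $N(Y)\le2\sum_jN(y_j)$.

Conversely, let $g_j$ attain the maximum in $N(y_j)$, and consider the series field
$$g=\sum_j\one[u_j\text{ active}]\;g_j\cdot(1-s_{v_j}).$$
Its $j$-th term vanishes unless $u_j$ is active and $u_{j+1}$ is not. So at most one
term is nonzero at any leaf, and $|g|\le2$. Martingale differences at different
levels are orthogonal, which gives
$\E[Yg]=\sum_j\E[\rho_{j-1}]\,\E[y_jg_j]=\sum_jN(y_j)$.
\end{proof}

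\section{Hiding activity from a protocol}\label{sec:hide}

\subsection{Blocks}

The \emph{block tree} has $2t$ levels, each of branching $2t^2$. The odd levels are
series and the even levels are parallel. Put an independent centered Gaussian of
variance $1/t$ on every node other than the root. For a leaf $i$, let $Z^1_i$ be the
sum of the Gaussians at series levels on its path, and let $Z^0_i$ be the sum at
parallel levels. The vectors $Z^0,Z^1$ are independent, and all their coordinates
have variance $1$. If two distinct leaves share exactly their first $h$ digits,
their covariance is $\lceil h/2\rceil/t$ in $Z^1$ and $\lfloor h/2\rfloor/t$ in $Z^0$.

Let $\Phi$ be the standard normal distribution function, and let
$\pi(u)=\gamma+(1-2\gamma)\Phi(u/\gamma)$. A \emph{block of type $d\in\{0,1\}$} is a
field $w$ of signs that are independent given $Z^d$, with
$\Pr[w_i=1\mid Z^d]=\pi(Z^d_i)$. An \emph{active block} has type $1$ with probability
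$1-\gamma$ and type $0$ otherwise. For an \emph{inactive block} the two probabilities
are swapped.

\begin{lemma}\label{lem:ideal}
A block $w$ can be generated together with a $\pm1$-valued field $s$ of mean zero
such that $\E\|w-s\|_1\le10\gamma$. The field $s$ is a series field if the block is
active, and null if it is inactive.
\end{lemma}

\begin{proof}
First take a block of type $d$. At each of the $t$ levels used by $Z^d$, rank the
children of each node by their Gaussians. Replace each Gaussian by the expected order
statistic of its rank, and call the new path sums $\tilde Z$.

Two independent sorted samples of $m$ standard Gaussians differ on average by the
$L_1$ distance between their empirical distribution functions. Its expectation is at
most $\int\sqrt{2\Phi(1-\Phi)/m}=O(m^{-1/2})$. By Jensen's inequality the same bound
holds when one sample is replaced by its expectation. With $m=2t^2$ we get
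$\E\|Z^d-\tilde Z\|_1=O(t^{-1/2})$.

Let $s=\sign\tilde Z$, with ties broken by whether the first rank exceeds $m/2$.
Passing to ranks is an automorphism of the tree. In the new coordinates $s$ depends
only on the levels used by $Z^d$, and it changes sign when all ranks are reversed. So
$s$ has mean zero, is a series field if $d=1$, and is null if $d=0$. At a random leaf,
$$\Pr[s_i\ne\sign Z^d_i]\le\gamma+O(t^{-1/2}/\gamma)\le2\gamma,\qquad
\Pr[w_i\ne\sign Z^d_i]\le2\gamma .$$
Finally, with probability $\gamma$ the type disagrees with the activity. In that case
take any $s$ of the required kind.
\end{proof}

We next share a block between the players. A \emph{carrier} for the leaf $i$ is any
pair of couplings $H_{i,+},H_{i,-}$ on $\Omega_i\times\Omega_i$, for a finite set
$\Omega_i$. Given $w$, draw $(x_i,x'_i)\sim H_{i,w_i}$ independently for all $i$.
Alice then replaces each $x_i$ by a uniform element with probability $\gamma$. After
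that she replaces all of $x$ by a uniform element with probability $\gamma$. Bob does
the same to $x'$, independently.

Let $G_d$ be the resulting law of $(x,x')$ for a block of type $d$. It is a coupling,
and $G_d\ge\gamma$ pointwise. None of the bounds below depends on the carriers.

\begin{lemma}\label{lem:one}
For all $a,b\ge0$,
$$|G_1(a,b)-G_0(a,b)|\le\frac{C_\gamma}{q}
\Big(\min_dG_d(a,b)+e^{-q}\|a\|_2\|b\|_2\Big).$$
\end{lemma}

\begin{proof}
The resampling of the whole block can be absorbed into $a$ and $b$, since it keeps
them nonnegative and does not increase their norms. Let $J_i$ be the operator that
averages over coordinate $i$, and let $P=\prod_i((1-\gamma)I+\gamma J_i)$. For
$p_i\in[\gamma,1-\gamma]$ put
$$H_p=\bigotimes_i\big(p_iH_{i,+}+(1-p_i)H_{i,-}\big),\qquad F(p)=H_p(Pa,Pb).$$
We claim that
\begin{equation}\label{eq:level2}
\sum_{i<j}|\partial_i\partial_jF(p)|
\le C_\gamma q^2\big(F(p)+e^{-q}\|a\|_2\|b\|_2\big).
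\end{equation}

Let $D_{ij}=(I-J_i)(I-J_j)$. The measure $H_{i,+}-H_{i,-}$ has zero marginals, and its
absolute value is at most $1/\gamma$ times the $i$-th factor of $H_p$. Hence
$$|\partial_i\partial_jF(p)|\le\gamma^{-2}H_p\big(|D_{ij}Pa|,|D_{ij}Pb|\big).$$
Fix $x$. Let $R$ contain each index independently with probability $\gamma$, and let
$\psi(R)=(\prod_{i\in R}J_i)a(x)$. Then $\psi\ge0$, $\E\psi=Pa(x)$ and
$\E\psi^2\le P(a^2)(x)$. For the orthonormal variables
$\xi_i=(\one[i\in R]-\gamma)/\sqrt{\gamma(1-\gamma)}$, a direct computation gives
$$\E[\psi\,\xi_i\xi_j]=\frac{\gamma}{1-\gamma}\,D_{ij}Pa(x).$$
Let $\psi_2$ be the part of $\psi$ of degree exactly two, and take norms with respect
to the law of $R$. Hypercontractivity on the $\gamma$-biased cube
\cite[Chapter 10]{OD14} states that $\|u\|_q\le(q/\gamma)\|u\|_2$ for every $u$ of
degree at most two. By H\"older's inequality,
$$\|\psi_2\|_2^2=\E[\psi\psi_2]\le\|\psi\|_{q/(q-1)}\|\psi_2\|_q
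\le\|\psi\|_1^{1-2/q}\|\psi\|_2^{2/q}\cdot\frac q\gamma\|\psi_2\|_2 .$$
Therefore
$$\Big(\sum_{i<j}\big(D_{ij}Pa(x)\big)^2\Big)^{1/2}
\le q\gamma^{-2}\,\big(Pa(x)\big)^{1-2/q}\big(P(a^2)(x)\big)^{1/q},$$
and likewise for $b$. Apply Cauchy--Schwarz to the sum over $i<j$, and then H\"older's
inequality under $H_p$. The left side of \eqref{eq:level2} is at most
$$q^2\gamma^{-6}F(p)^{1-2/q}\big(\|a\|_2\|b\|_2\big)^{2/q}
=e^2q^2\gamma^{-6}F(p)^{1-2/q}\big(e^{-q}\|a\|_2\|b\|_2\big)^{2/q}.$$
This proves \eqref{eq:level2}.

For $\theta\in[0,1]$ let $Z=\sqrt\theta\,Z^1+\sqrt{1-\theta}\,Z^0$, and let
$u(\theta)=\E F(\pi(Z))$, with $\pi$ applied to each coordinate. Then
$u(d)=G_d(a,b)$ for $d=0,1$. Write $\Sigma^d$ for the covariance matrix of $Z^d$.
The two matrices agree on the diagonal, so Gaussian integration by parts gives
$$u'(\theta)=\sum_{i<j}(\Sigma^1_{ij}-\Sigma^0_{ij})\,
\E\big[\pi'(Z_i)\,\pi'(Z_j)\,(\partial_i\partial_jF)(\pi(Z))\big].$$
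We have $|\Sigma^1_{ij}-\Sigma^0_{ij}|\le1/t$, $|\pi'|\le1/\gamma$ and $q^2/t=1/q$. By
\eqref{eq:level2}, the logarithm of $u(\theta)+e^{-q}\|a\|_2\|b\|_2$ changes by at
most $C_\gamma/q\le1$ over $[0,1]$. The lemma follows.
\end{proof}

\subsection{Many blocks}

Lemma \ref{lem:one} says nothing about rectangles much smaller than $e^{-q}$. To deal
with long protocols we turn it into a bound that is linear in the information. For a
coupling $G$ and $a,b\ge0$, define
$$\mathcal I_G(a,b)=\E_G\Big[a(x)b(x')\,\ln\frac{a(x)\,b(x')}{Ga(x')\,Gb(x)}\Big].$$

\begin{lemma}\label{lem:rate}
Let $G=pG_1+(1-p)G_0$ with $p\in[\gamma,1-\gamma]$. For all $a,b\ge0$,
$$|G_1(a,b)-G_0(a,b)|\le\frac{C_\gamma}{q}\,\mathcal I_G(a,b).$$
\end{lemma}

The proof is in the appendix.

\begin{definition}[$k$-layer source]
Fix a finite set of blocks, each with its own carriers, divided into at most $k$
layers. Generate the layers in order. Which blocks of a layer are active may depend
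on all the random choices made in earlier layers. Given those choices, the blocks of
the layer and their shares are generated independently. The joint law $\cG$ of all of
Alice's and Bob's shares is a \emph{$k$-layer source}. We write $\cG^\circ$ for the
source in which every block is inactive.
\end{definition}

Each player's share of a layer is uniform given the earlier layers. So $\cG$ is a
coupling.

\begin{lemma}\label{lem:many}
There is $\lambda=C_\gamma/q$ with the following property. For every $k$-layer source
$\cG$, every $c\ge1$ and all $a,b$ with values in $[0,1]$,
$$e^{-k\lambda c}\le\frac{\cG(a,b)+e^{-c}}{\cG^\circ(a,b)+e^{-c}}\le e^{k\lambda c}.$$
\end{lemma}

\begin{proof}
By continuity we may assume $a,b>0$. Consider first one layer, with blocks
$1,\dots,m$. Let block $v$ have type $1$ with probability $p_v\in[\gamma,1-\gamma]$,
and let $G^v=p_vG^v_1+(1-p_v)G^v_0$ be the law of its shares $(x_v,x'_v)$. Put
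$G=\bigotimes_vG^v$ and $F(p)=G(a,b)$. For $0\le v\le m$ define
$$A_v=\E_G[a\mid x_{\le v},x'_{>v}],\qquad B_v=\E_G[b\mid x_{\le v},x'_{>v}].$$
Fix $(x_{<v},x'_{>v})$. Then $A_v$ is a function $a_v$ of $x_v$, and $B_{v-1}$ is a
function $b_v$ of $x'_v$. Moreover $G^va_v=A_{v-1}$ and $G^vb_v=B_v$. If $(x_v,x'_v)$
is fixed too, then $x_{>v}$ and $x'_{<v}$ are independent, so the conditional
expectation of $ab$ is $a_v(x_v)b_v(x'_v)$. Hence
$\partial_vF=\E\,(G^v_1-G^v_0)(a_v,b_v)$, and Lemma \ref{lem:rate} gives
$$|\partial_vF|\le\frac{C_\gamma}q\E\,\mathcal I_{G^v}(a_v,b_v)
=\frac{C_\gamma}q\,\E_G\Big[ab\,\ln\frac{A_vB_{v-1}}{A_{v-1}B_v}\Big].$$
The sum over $v$ of the last expectation telescopes to $\mathcal I_G(a,b)$. Since
$a,b\le1$ and $u\ln(1/u)$ is concave,
$$\mathcal I_G(a,b)\le\E\Big[b\,Ga\,\ln\frac1{b\,Ga}\Big]
+\E\Big[a\,Gb\,\ln\frac1{a\,Gb}\Big]\le2F\ln\frac1F\le2c\,(F+e^{-c}).$$
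So the gradient of $\ln(F+e^{-c})$ has $\ell_1$ norm at most $\lambda c$. Integrating
along a segment in $[\gamma,1-\gamma]^m$ proves the case $k=1$.

For general $k$, let $\cG^{(j)}$ follow $\cG$ on the first $j$ layers and make all later
blocks inactive. To compare $\cG^{(j)}$ with $\cG^{(j-1)}$, condition on all random
choices outside layer $j$. They have the same law in both sources, and the later layers
are independent of the first $j$. Apply the case $k=1$ and average. Multiplying the $k$
comparisons finishes the proof.
\end{proof}

\subsection{Exchanging shares}

The next lemma is the step that multiplies hardness. Let $\cV,\cV'$ be disjoint sets of
blocks with fixed carriers, and let $k\le K$. Suppose that each $z$ specifies a $k$-layer
source $\cG_z$ on $\cV$, and each $z'$ specifies a $k$-layer source $\cG'_{z'}$ on
$\cV'$. For a distribution $\mu$ on pairs $(z,z')$, put
$$\hat\mu=\E_{(z,z')\sim\mu}\ \cG_z\otimes\cG'_{z'} .$$
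Alice receives $(x_\cV,x_{\cV'})$ and Bob receives $(x'_\cV,x'_{\cV'})$. Neither is given
$z$ or $z'$.

\begin{lemma}\label{lem:exchange}
\begin{enumerate}
\item For all $\mu_0,\mu_1$, the pair $\hat\mu_0,\hat\mu_1$ is
$(2t^{1/4},\,t^{-1/20})$-hard.
\item If $\mu_0,\mu_1$ is $(c_0,\delta)$-hard with $c_0\ge t^{1/4}$ and $\delta\ge0$,
then $\hat\mu_0,\hat\mu_1$ is $(2t^{1/4}c_0,\,\delta+t^{-1/20})$-hard.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a,b$ with values in $[0,1]$, and let $F_\theta=\hat\mu_\theta(a,b)$. Let $F_\circ$
be the same quantity with every block inactive. Take $c\ge1$ and put
$\beta=e^{k\lambda c}$. Each $\cG_z\otimes\cG'_{z'}$ is a $k$-layer source. By Lemma
\ref{lem:many}, $F_\theta+e^{-c}$ and $F_\circ+e^{-c}$ are within a factor $\beta$ of each
other. In particular $F_1\le\beta^2F_0+(\beta^2-1)e^{-c}$. Since
$k\lambda\le t^{-1/3+1/100}$, the choice $c=2t^{1/4}$ proves part 1.

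For part 2 take $c=c_0/(6k\lambda)\ge4t^{1/4}c_0$, so that $\beta=e^{c_0/6}$. Let
$R=(x'_\cV,x_{\cV'})$. Whatever $(z,z')$ is, $R$ is uniform, so it is independent of
$(z,z')$. Define
$$A_R(z)=\big(\cG_z\,a(\cdot,x_{\cV'})\big)(x'_\cV),\qquad
B_R(z')=\big(\cG'_{z'}\,b(x'_\cV,\cdot)\big)(x_{\cV'}).$$
Let $A^\circ_R$ and $B^\circ_R$ be the same quantities with all blocks inactive. Given
$R,z,z'$, the remaining shares $x_\cV$ and $x'_{\cV'}$ are independent. Hence
$$F_\theta=\E_R\ \mu_\theta(A_R,B_R),\qquad F_\circ=\E_R\,[A^\circ_RB^\circ_R].$$

Fix $z$ and $x_{\cV'}$. Apply Lemma \ref{lem:many} to $\cG_z$, with the functions
$a(\cdot,x_{\cV'})$ and $x'_\cV\mapsto\one[A_R(z)>\beta A^\circ_R]$. Averaging over
$x_{\cV'}$ gives
$$\E_R\big(A_R(z)-\beta A^\circ_R\big)_+\le\beta e^{-c}\qquad\text{for every }z .$$
The same holds for $B_R$. Let $\tilde A_R=\min\{A_R,\beta A^\circ_R\}$ and
$\tilde B_R=\min\{B_R,\beta B^\circ_R\}$. As $A_R,B_R\le1$, we get
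$$F_1\le\E_R\ \mu_1(\tilde A_R,\tilde B_R)+2\beta e^{-c}.$$
Rescale $\tilde A_R$ and $\tilde B_R$ to $[0,1]$ and use the hardness of $\mu_0,\mu_1$:
$$\mu_1(\tilde A_R,\tilde B_R)\le e^\delta\mu_0(A_R,B_R)
+e^{-c_0}\beta^2A^\circ_RB^\circ_R .$$
Average over $R$, and use $F_\circ\le\beta(F_0+e^{-c})$ and $\beta^3=e^{c_0/2}$. This
yields
$$F_1\le\big(e^\delta+e^{-c_0/2}\big)F_0+(2\beta+1)e^{-c}
\le e^{\delta+t^{-1/20}}F_0+e^{-c/2}.\qedhere$$
\end{proof}

\section{The hard instances, proofs of Theorems \ref{thm:cc}, \ref{thm:enc} and
\ref{thm:stream}}\label{sec:main}

A \emph{template} is a layered tree in which every leaf is labeled by a literal, that is,
a $\pm1$-valued variable or its negative. Each variable must occur equally often with the
two signs. Every assignment to the variables then gives a $\pm1$-valued field of mean zero.

We will meet fields whose value at each leaf is a fixed sum of $W$ literals. Such a field
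$f$ is made into a template in two steps. First append a parallel level with $W$ children,
which carry the $W$ literals. Then add a parallel level on top with two children, which
carry the result and its negative. The first step divides the cost by $W$ and the second
does not change it. So the template's field has cost $N(f)/W$.

Two distributions $\mu_0,\mu_1$ on assignments have \emph{gap $(\omega,\Lambda)$} if
$$\E_{\mu_0}N\le\omega/\Lambda\qquad\text{and}\qquad\E_{\mu_1}N\ge\omega .$$
An \emph{instance} is a template whose variables are divided between Alice and Bob,
together with two distributions on assignments.

The initial instance has a series level with digit $\sigma=\pm1$. Below it is a parallel
level carrying the literals $\sigma x$ and $-\sigma x'$, where Alice holds $x$ and Bob
holds $x'$. The bit $x$ is uniform, with $x'=x$ under $\mu_0$ and $x'=-x$ under $\mu_1$.
The cost is $\one[x\ne x']$, so the gap is $(1,\Lambda)$ for every $\Lambda$.

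A \emph{round} applies the following two steps to each of $\mu_0$ and $\mu_1$. A step
whose input has gap $(\omega,\Lambda)$ uses $\lceil\Lambda/\omega\rceil$ stages.

\paragraph{Masking step.}
Let $T$ be the tree of the current instance, let $S$ be the block tree, and let $k$ be the
number of stages. Draw $k$ independent assignments and use their fields as $y_1,\dots,y_k$
in a cascade. Going down the tree, give each junction $v$ a block, which is active if and
only if $v$ is active. Use the field $s$ of Lemma \ref{lem:ideal} as $s_v$.

The new variables are the bits $w_i$ of all the blocks. They are not yet assigned to the
players. The new field is $\sum_j2\cdot4^{j-1}w_{i_j}$, where $i_j$ is the block leaf that
the path visits in stage $j$.

\paragraph{Rotor step.}
Let $T$ be the tree of the template just produced, let $S$ be one series level with digit
$\sigma=\pm1$, and let $k'$ be the number of stages. Draw $k'$ independent outputs
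$w^{(1)},\dots,w^{(k')}$ of the masking step and use their fields in a cascade. Give Alice
an independent uniform sign $x_v$ for each junction $v$, and use $s_v(\sigma)=x_v\sigma$ at
the active junctions. Give Bob $x'_v=-x_v$ if $v$ is active and $x'_v=x_v$ otherwise. The
new field is
$$\sum_j4^{j-1}(x_{v_j}-x'_{v_j})\,\sigma_j ,$$
which at this point is exactly the field $\Psi$ of \eqref{eq:cascade}.

We finish by adding noise. For $j'\le k'$ and a variable $w_i$, let $\Gamma(j',i)$ be the
set of junctions at or below those $j'$-junctions whose label in $T$ is $\pm w_i$. For a
block $v$, let $\Gamma(j',v)$ be the union of $\Gamma(j',i)$ over its leaves $i$. For each
of these sets independently, with probability $\gamma$, Alice replaces all her bits in the
set by uniform bits. Bob does the same, independently. These operations commute.

\begin{lemma}\label{lem:gap}
Suppose that a step has input gap $(\omega,\Lambda)$ with $\Lambda\ge8$, and that its number
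of stages $k=\lceil\Lambda/\omega\rceil$ satisfies $4^k\le K$. Let $W=\frac23(4^k-1)$. Then
its output has gap $(\omega',\Lambda/16)$, where $\omega'=k\omega/(4W)\ge4^{-k}$.
\end{lemma}

\begin{proof}
In both steps the new field $f$ is a sum of $W$ literals at each leaf. We show that
$\E|N(f)-N(\Psi)|\le1$.

In the masking step, replace each block by its field $s$. This changes $f$ by at most
$10\gamma W\le1$ in expected $L_1$ norm. The result differs from $\Psi$ by the terms of the
inactive junctions. Those terms are null, since each is null and has mean zero on its copy
of $S$. In the rotor step, each junction lies in at most $2k$ of the resampled sets. So the
noise changes $f$ by at most $4k\gamma W\le1$ in expected $L_1$ norm.

We have $k\omega\ge\Lambda\ge8$. By Lemma \ref{lem:cascade}, $\E N(f)$ is at most
$2k\omega/\Lambda+2\le4k\omega/\Lambda$ under $\mu_0$, and at least
$k\omega/2-2\ge k\omega/4$ under $\mu_1$. Divide by $W$.
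\end{proof}

We now fix the parameters. Given $D$ and a number of rounds $r\ge1$, start from gap
$(1,\Lambda_0)$ with $\Lambda_0=24D\cdot256^r$. The recursion in Lemma \ref{lem:gap}
determines the stage counts $k_1,\dots,k_{2r}$ from $D$ and $r$ alone. They satisfy
$k_1=\lceil\Lambda_0\rceil$ and $k_{i+1}\le\Lambda_04^{k_i}+1$. Let $K$ be the maximum of
the numbers $4^{k_i}$ and a large absolute constant. Then $r\le\log K$ and
\begin{equation}\label{eq:tower}
\log^*K\le\log^*D+5r+O(1).
\end{equation}
For any $t\ge2^K$, the instance after $r$ rounds has gap $(\omega,24D)$ with
$\omega\ge1/K$. Its tree has branching at most $2t^2$ and depth
$L\le K^{O(r)}t\le t^{1.01}$.

\begin{lemma}\label{lem:hard}
For $1\le i\le r$, the instance after $i$ rounds is $(t^{i/4},\delta_i)$-hard, where
$\delta_i=(2K^2)^i\,t^{-1/20}\le1/2$.
\end{lemma}

\begin{proof}
Round $i$ uses $kk'\le K^2$ independent assignments to the previous instance. Index them by
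$(j',j)$, meaning stage $j$ of the masking step that produces $w^{(j')}$. Switch them from
$\mu_0$ to $\mu_1$ one at a time. Consider two consecutive hybrids, which differ in the law
of the assignment $(z,z')$ with index $(j',j)$. We show that Lemma \ref{lem:exchange} applies
to them.

Call a block of $w^{(j')}$ \emph{upper} if it lies in a stage before $j$, and \emph{lower}
otherwise. Condition on the following:
\begin{enumerate}
\item all the other assignments, and all $w^{(j'')}$ with $j''\ne j'$;
\item all random choices made for the upper blocks, including their fields $s$;
\item Alice's bits, before the noise, in the rotor stages before $j'$ and in the sets
$\Gamma(j',v)$ of the upper blocks $v$.
\end{enumerate}
These data are independent of $(z,z')$ and have the same law in both hybrids. They determine
Bob's bits, before the noise, at the positions in item 3. They also determine which
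$j$-entries of the masking cascade and which $j'$-entries of the rotor cascade are active.

The remaining junctions of the rotor cascade are partitioned by the sets $\Gamma(j',\iota)$,
where $\iota$ runs over the leaves of the lower blocks. Whether a junction in
$\Gamma(j',\iota)$ is active depends only on $w^{(j')}_\iota$ and on Alice's bits at its proper
ancestors in that set. So for each value of $w^{(j')}_\iota$, Bob's bits on $\Gamma(j',\iota)$
are the image of Alice's under a triangular map, which is a bijection. Alice's bits are
uniform, and independent between the sets. The two bijections therefore define a carrier for
$\iota$, and it does not depend on $(z,z')$.

Resampling the sets $\Gamma(j',\iota)$ and $\Gamma(j',v)$ of the lower blocks is exactly the
noise in the definition of $G_d$. All other resampling can be done last, as private
randomization.

Each lower block lies at or below one $j$-junction of the masking cascade, which is labeled by
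a literal of the previous instance. Put the block in $\cV$ if that literal is Alice's, and in
$\cV'$ if it is Bob's. Whether a block of $\cV$ is active depends only on $z$ and on the fields
$s$ of blocks of $\cV$ in earlier stages. The same holds for $\cV'$ and $z'$. So given $(z,z')$,
the shares have a law $\cG_z\otimes\cG'_{z'}$ as in Lemma \ref{lem:exchange}.

Use part 1 of that lemma if $i=1$, and part 2 with the induction hypothesis if $i>1$. Then
average over the conditioning. Consecutive hybrids are $(2t^{i/4},2\delta_{i-1})$-hard, where
$\delta_0=t^{-1/20}$. Chaining at most $K^2$ such inequalities gives the factor $e^{\delta_i}$
and the additive term $K^2e^{\delta_i}\exp(-2t^{i/4})\le\exp(-t^{i/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cc}]
Let $t=\lfloor\sqrt{\log n}\rfloor$ and $r=\lfloor(\log^*n-\log^*D-C)/5\rfloor$, for a large
absolute constant $C$. If $\kappa$ is small enough then $r\ge1$. By \eqref{eq:tower},
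$t\ge2^K$. Take the instance after $r$ rounds and embed it with $M=t^4$. The grid has side
$n_0\le(2t^6)^L\le2^{t^2}\le n$.

Let $f$ be the field of an assignment. For each $p\in\{0,\dots,n_0-1\}^2$, the value $f(p)$ is a
literal of one player. If it is Alice's, she puts $1+f(p)$ points at $p+e_1$ and $1-f(p)$ points
at $p$, while Bob puts one point at each. If it is Bob's, he puts $1-f(p)$ points at $p+e_1$ and
$1+f(p)$ points at $p$, while Alice puts one point at each. Without communicating, they obtain
multisets of size $2n_0^2$ with $A-B=\sigma_f$.

Let $V=\EMD(A,B)/n_0^2$. By Lemma \ref{lem:plane}, $V\le1$ and
$$\E_{\mu_1}V\ge\omega-\frac{12L}{t^2}\ge\frac\omega2,\qquad
\E_{\mu_0}V\le\frac{\omega}{12D}+\frac{12L}{t^4}\le\frac{\omega}{8D}.$$

Suppose that a protocol with $s$ bits $D$-approximates EMD. Choose a public uniform threshold
$\theta\in[0,1]$ and run the protocol $O(\log K)$ times. Accept if most of the estimates are at
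least $\theta n_0^2$. Except with probability $\omega/16$, this accepts when $V\ge\theta$ and
rejects when $DV<\theta$. So it accepts with probability at least $7\omega/16$ under $\mu_1$ and
at most $3\omega/16$ under $\mu_0$. It uses $s'=O((s+1)\log K)$ bits.

For fixed coins, the accepted inputs form at most $2^{s'}$ disjoint rectangles. Apply Lemma
\ref{lem:hard} to each of them and average over the coins. Since $e^{\delta_r}\le2$,
$$\frac{7\omega}{16}\le2\cdot\frac{3\omega}{16}+2^{s'}\exp(-t^{r/4}).$$
Hence $s'\ge t^{r/4}-\log(16K)$, and so $s\ge t^{r/5}=(\log n)^{\Omega(r)}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:enc} and \ref{thm:stream}]
Given an encoding scheme, the players build the data structure from public coins and encode their
own inputs. Both then simulate the query algorithm. Whenever it reads a bit, the owner of that
encoding announces the bit. Both players know every address, so the communication is the number of
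bits read.

Given a streaming algorithm, the players run it on the points of $A$ followed by those of $B$. They
hand over its memory $2p-1$ times. In both cases Theorem \ref{thm:cc} applies.
\end{proof}

\section{Conclusions}

Approximating EMD within a constant factor takes more than polylogarithmic communication on the
planar grid. Hence no amount of interaction or of separate preprocessing gives polylogarithmic cost
for all doubling metrics.

The exact complexity remains open. In our construction a cascade with $k$ stages concentrates its
mass on a $4^{-k}$ fraction of the tree, and the next cascade needs exponentially more stages to make
up for this. If that loss is inherent, $(\log n)^{O(\log^*n)}$ bits might suffice for a constant
ratio. A first test would be to achieve ratio $O(\log\log n)$ with polylogarithmic communication. Our
proof also relies on the rectangle structure of classical protocols, and it gives no bound for quantum
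ones.

\appendix
\section{Proof of Lemma \ref{lem:rate}}

\begin{proof}
Write $\dot G=G_1-G_0$ and $\mathcal I=\mathcal I_G(a,b)$. The measure $\dot G$ has zero marginals,
$|\dot G|\le G/\gamma$, and $G\ge\gamma$. Apply Lemma \ref{lem:one} to positive and negative parts. For
all real functions $f,f'$ this gives
\begin{equation}\label{eq:signed}
|\dot G(f,f')|\le\frac{C_\gamma}q\Big(G(|f|,|f'|)+e^{-q}\|f\|_2\|f'\|_2\Big).
\end{equation}
Both sides of the lemma are homogeneous in $a$ and in $b$, so we assume $\E a=\E b=1$.

\emph{Step 1: what the information controls.} Let $\eta(u,v)=u\ln(u/v)-u+v\ge0$. Then
\begin{equation}\label{eq:I}
\mathcal I=\E_G[b\,\eta(a,Ga)]+\E_G[a\,\eta(b,Gb)].
\end{equation}
For a number $v>0$ we have $\E_x\eta(a(x),v)=\E\eta(a,1)+\eta(1,v)$. Since $G\ge\gamma$, it follows that
\begin{equation}\label{eq:J}
\E\eta(a,1)+\E\eta(b,1)+\E[b\,\eta(1,Ga)]\le\mathcal I/\gamma .
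\end{equation}
Put $h=|a-1|$ and $g=|b-1|$. The elementary inequality $h\min\{h,1\}\le3\eta(a,1)$ shows that
$\E[h\min\{h,1\}]$ and $\E[g\min\{g,1\}]$ are $O(\mathcal I/\gamma)$.

We claim that also $G(h,g)=O(\mathcal I/\gamma)$. Let $U$ be the set of pairs with $h(x)>1$ and
$g(x')>1$, that is, with $a(x)>2$ and $b(x')>2$. Outside $U$ we have
$hg\le h\min\{h,1\}+g\min\{g,1\}$. On $U$ we have $hg\le ab$, so the contribution of $U$ is at most
\begin{align*}
\E\big[b\,Ga\,\one[b>2]\big]&\le2\E\big[b\,\one[b>2]\big]+\E\big[b\,Ga\,\one[Ga>2]\big]\\
&\le4\E[g\min\{g,1\}]+7\E[b\,\eta(1,Ga)].
\end{align*}
Here we used $v\le7\eta(1,v)$ for $v\ge2$. The claim follows from \eqref{eq:J}.

\emph{Step 2: level sets.} Define the weights
$$\tau(x)=Gg(x)+\min\{h(x),1\},\qquad\tau'(x')=Gh(x')+\min\{g(x'),1\}.$$
By Step 1, $\E[h\tau]$ and $\E[g\tau']$ are $O(\mathcal I/\gamma)$. For $i\in\mathbb Z$, let $S_i$ be the
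set where $h>0$ and $e^i\le h/\tau<e^{i+1}$. Put $f_i=(a-1)\one_{S_i}$ and
$\alpha_i=\E[h\tau\one_{S_i}]$. Then $\|f_i\|_2^2\le e^{i+1}\alpha_i$. Define $f'_j$ and $\alpha'_j$ from
$b,g,\tau'$ in the same way. Since $\dot G$ has zero marginals,
$$\dot G(a,b)=\dot G(a-1,b-1)=\sum_{i,j}\dot G(f_i,f'_j).$$
By \eqref{eq:signed}, the terms with $i+j\le q$ contribute at most
$$\frac{C_\gamma}q\Big(G(h,g)+e^{-q}\sum_{l\le q}e^{l/2+1}\sum_{i+j=l}\sqrt{\alpha_i\alpha'_j}\Big)$$
in absolute value. By Cauchy--Schwarz each inner sum is at most $\sqrt{\E[h\tau]\,\E[g\tau']}$. So this
expression is at most $C_\gamma\mathcal I/q$.

\emph{Step 3: the remaining terms.} The terms with $i+j>q$ contribute at most
$\gamma^{-1}\E_G\big[hg\,\one[hg>e^q\tau\tau']\big]$. Consider a pair $(x,x')$ with $hg>e^q\tau\tau'$.

Suppose that the pair lies in $U$. Then $\tau=Gg+1\ge Gb$ and $\tau'\ge Ga$, so $ab>e^q\,Ga\,Gb$. Hence
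$a>e^{q/2}Ga$ or $b>e^{q/2}Gb$. In either case
$$hg\le ab\le\frac{b\,\eta(a,Ga)+a\,\eta(b,Gb)}{q/2-1}.$$

Otherwise $g\le1$ or $h\le1$, and by symmetry we may take $g\le1$. Then $\tau'\ge g$, so
$h>e^q\tau\ge e^q\min\{h,1\}$. This forces $h>e^q$, and so $hg\le h\le\eta(a,1)/(q-1)$.

By \eqref{eq:I} and \eqref{eq:J}, the two cases together contribute at most $C_\gamma\mathcal I/q$.
\end{proof}

\end{document}
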